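\documentclass[conference]{IEEEtran}

\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}

\newcommand{\EX}{\mathbb{E}}
\newcommand{\bpi}{\boldsymbol{\pi}}
\newcommand{\Rc}{R_{\mathrm{cert}}}
\newcommand{\Rn}{R_{\mathrm{N}}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\artanh}{artanh}

\begin{document}

\title{A Short Pairwise Proof of Chi-Squared Bounds
       on Channel Dispersion}
\author{Claude}
\date{Autonomous unpublished manuscript}

\maketitle

\begin{abstract}
We give a short proof of the theorem of Tavakoli, Nguyen, and
Bose that compares the dispersion $V$ of a discrete memoryless
channel (DMC) with its chi-squared information $\chi^2$. If every
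transition probability is within relative distance $\eta<1$ of
its output marginal, the proof gives
$(1-\eta^2)\chi^2\leq V\leq\chi^2$. This improves both of their
constants, removes their additive error, and extends their range
$\eta<1/2$. The upper bound holds for every DMC. We write both
quantities as averages over pairs of independent samples and
compare the integrands using $\tanh u\leq u\leq\sinh u$ for
$u\geq0$. The same identities give the optimal constants for
each $\eta\in(0,1)$. We also recover those authors' expansion
of mutual information for $\eta<1$ and their certified coding
rate for $\eta<1/2$.
\end{abstract}

\section{Introduction}
\label{sec:intro}

For a DMC with a given input distribution, the normal
approximation to the coding rate at blocklength $n$ and error
probability $\varepsilon$ is~\cite{Strassen1962,Polyanskiy2010}
\begin{equation}
  \Rn(n,\varepsilon)\triangleq
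  I-\sqrt{V/n}\;Q^{-1}(\varepsilon).
  \label{eq:normal}
\end{equation}
Here $I$ and $V$ are the mean and variance of the information
density, and $Q$ is the standard Gaussian tail function.
Tavakoli, Nguyen, and Bose~\cite{TNB2026} control both $I$ and
$V$ by the chi-squared information $\chi^2$, which involves no
logarithms. Suppose that the transition probabilities $t_{ij}$
and output probabilities $s_j$ satisfy
$|t_{ij}/s_j-1|\leq\eta$. For $\eta<1/2$, their dispersion
equivalence~\cite[Thm.~2]{TNB2026} states that
\begin{equation}
  c_-(\eta)\,\chi^2\leq V\leq c_+(\eta)\,\chi^2+\frac{\eta^4}{4},
  \label{eq:tnb}
\end{equation}
where
\begin{equation}
  c_-(\eta)=\frac{1-\eta-\eta^2}{(1+\eta)^2},
  \qquad
  c_+(\eta)=\frac{1+\eta}{(1-\eta)^2}.
  \label{eq:cpm}
\end{equation}
Of the three results announced in~\cite{TNB2026}, we regard
this as the main theorem, since it takes the chi-squared
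approximation from mutual information to the second-order term
of~\eqref{eq:normal}.

\subsection{Motivation}

The proof in~\cite{TNB2026}, the only earlier proof
of~\eqref{eq:tnb} that we know, splits $V$ by the law of total
variance. Within each column of the channel matrix, it applies
a variance comparison lemma and then converts posterior moments
to prior moments. Between columns, it uses the chi-squared bound
on relative entropy and Popoviciu's inequality. Thus the
logarithm and the change of measure are estimated separately,
and each costs a factor $1+O(\eta)$. These two effects cancel
to first order. Treating them together replaces all of the above
steps by one scalar inequality.

\subsection{Main Contributions}

We keep the order of the results in~\cite{TNB2026}. The new
argument is the proof of~(C2).

\textbf{(C1) Ratio expansion.}
For $\eta<1$ and $\chi^2>0$, we recover the third-order
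expansion of $I/\chi^2$, with remainder at most
$\eta^2/[12(1-\eta)]$. The method is the Taylor expansion used
in~\cite{TNB2026}, without conditioning on the output.

\textbf{(C2) Dispersion equivalence.}
For $\eta<1$, we prove $(1-\eta^2)\chi^2\leq V\leq\chi^2$
directly from the definitions. This implies~\eqref{eq:tnb}.
The proof also identifies the optimal lower constant, which
the binary symmetric channel (BSC) attains.

\textbf{(C3) Certified rate.}
For $\eta,\varepsilon\in(0,1/2)$, we deduce that the design
rate of~\cite{TNB2026} is achievable for each fixed channel and
all large $n$. It lies within
$O(\eta)+O(\eta/\sqrt n)+O(\log n/n)$ of
both~\eqref{eq:normal} and the optimal rate.

\subsection{Relation to Prior Work}

Both ingredients of the proof are classical. The formula
$\Var(Z)=\frac12\EX(Z-Z')^2$, with $Z'$ an independent copy of
$Z$, already appears in~\cite[Lemma~2]{TNB2026}. There it
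compares two variances under the same posterior law, whereas we
apply it under two different laws, the joint law and the product
of the marginals. Our scalar inequality is the ordering of the
geometric, logarithmic, and arithmetic
means~\cite{Ostle1957,Carlson1972}. Its special case
$x\ln^2x\leq(x-1)^2$ already gives $V+I^2\leq\chi^2$, so we
claim no priority for the upper bound alone. Our contribution is
the pairwise comparison, which gives both bounds at once.

Sason and Verd\'u~\cite{Sason2016} systematically compare
$f$-divergences by comparing their integrands, in particular
under bounded likelihood ratios. We use that principle with
integrands of two variables. In related recent work,
Kaji~\cite{Kaji2026} bounds log-likelihood moments by the
Hellinger distance, and Sason~\cite{Sason2026} maximises relative
entropy under constraints on the chi-squared divergences in both
orders.

\subsection{Paper Organisation}

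The definitions are in Section~\ref{sec:setup}.
Section~\ref{sec:main} proves (C1) and the bounds in (C2),
independently of each other. Section~\ref{sec:sharp} finds the
optimal constants, and Section~\ref{sec:coding} derives~(C3).

\section{Setup and Notation}
\label{sec:setup}

Consider a finite stochastic matrix $T=[t_{ij}]$ and an input
distribution $\bpi=(\pi_i)$ with all $\pi_i>0$. The output
probabilities are $s_j=\sum_i\pi_it_{ij}$, and outputs with
$s_j=0$ are discarded. We measure information in nats and set
$0\ln0=0\ln^20=0$.

\begin{definition}[Likelihood ratio]
\label{def:L}
Draw $(i,j)$ from the \emph{product} law $\pi_is_j$ and put
\[
  L\triangleq t_{ij}/s_j,\qquad \Delta\triangleq L-1.
\]
Expectations refer to this law, so $\EX L=1$ and $\EX\Delta=0$.
\end{definition}

\begin{definition}[Channel class]
Given $\bpi$, we write $T\in\mathcal T(\eta)$ if
$|t_{ij}/s_j-1|\leq\eta$ for all $i,j$, that is, if
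$|\Delta|\leq\eta$.
\end{definition}

\begin{definition}[Information and dispersion]
The mutual information $I=I(X;Y)$ and the dispersion $V=V(X;Y)$
are the mean and variance of $\ln(t_{ij}/s_j)$ under the
\emph{joint} law $\pi_it_{ij}$. The chi-squared information is
$\chi^2\triangleq\sum_{i,j}\pi_it_{ij}^2/s_j-1$.
\end{definition}

Since $L$ is the density of the joint law with respect to the
product law, these definitions read
\begin{equation}
\begin{gathered}
  I=\EX[L\ln L],\qquad V=\EX[L\ln^2L]-I^2,\\
  \chi^2=\EX L^2-1=\EX\Delta^2.
\end{gathered}
\label{eq:defs}
\end{equation}
If $\chi^2=0$, then $L\equiv1$ and $I=V=0$.

\section{Main Results: Information and Dispersion Bounds}
\label{sec:main}

\subsection{Ratio Expansion}

\begin{theorem}[Ratio expansion]
\label{thm:ratio}
Let $T\in\mathcal T(\eta)$ with $\eta<1$ and $\chi^2>0$, and
put $A_3\triangleq\EX[\Delta^3]/\chi^2$. Then $|A_3|\leq\eta$
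and
\begin{equation}
  \left|\frac{I}{\chi^2}-\frac12+\frac{A_3}{6}\right|
  \leq\frac{\eta^2}{12(1-\eta)}.
  \label{eq:ratio}
\end{equation}
\end{theorem}

\begin{proof}
Take expectations in the power series
\[
  (1+\Delta)\ln(1+\Delta)
  =\Delta+\frac{\Delta^2}{2}-\frac{\Delta^3}{6}
   +\sum_{k\geq4}\frac{(-\Delta)^k}{k(k-1)}.
\]
For $k\geq3$ we have $|\EX\Delta^k|\leq\eta^{k-2}\chi^2$.
This gives $|A_3|\leq\eta$ and bounds the expectation of the
last sum, in absolute value, by
$\frac{\chi^2}{12}\sum_{k\geq4}\eta^{k-2}$.
\end{proof}

The coefficient $A_3$ is that of~\cite[Thm.~1]{TNB2026}. The
remainder bound stated there, $\eta^2/[12(1-\eta)^3]$, follows
from~\eqref{eq:ratio}.

\subsection{Dispersion Equivalence}

\begin{lemma}[Logarithmic mean inequality~\cite{Ostle1957,Carlson1972}]
\label{lem:mean}
For $a,b>0$,
\begin{equation}
  \frac{4ab}{(a+b)^2}\,(a-b)^2
  \leq ab\,(\ln a-\ln b)^2
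  \leq(a-b)^2.
  \label{eq:mean}
\end{equation}
\end{lemma}

\begin{proof}
Integrating $\cosh^{-2}u\leq1\leq\cosh u$ from zero gives
$|\tanh u|\leq|u|\leq|\sinh u|$. At $u=\frac12\ln(a/b)$,
\begin{equation}
  \tanh u=\frac{a-b}{a+b},\qquad
  \sinh u=\frac{a-b}{2\sqrt{ab}}.
  \label{eq:hyp}
\end{equation}
Square the inequalities and multiply by $4ab$.
\end{proof}

\begin{theorem}[Dispersion equivalence]
\label{thm:main}
If $T\in\mathcal T(\eta)$ with $\eta<1$, then
\begin{equation}
  (1-\eta^2)\,\chi^2\;\leq\;V\;\leq\;\chi^2.
  \label{eq:main}
\end{equation}
The upper bound holds for every DMC.
\end{theorem}

\begin{proof}
Let $L'$ be an independent copy of $L$. Expanding the squares
and using~\eqref{eq:defs} and $\EX L=1$, we obtain
\begin{align}
  2\chi^2&=\EX\big[(L-L')^2\big],
  \label{eq:pairchi}\\
  2V&=\EX\big[LL'(\ln L-\ln L')^2\big],
  \label{eq:pairV}
\end{align}
where the last integrand is zero if $LL'=0$. The right half
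of~\eqref{eq:mean} now gives $V\leq\chi^2$.

If $1-\eta\leq b\leq a\leq1+\eta$, then
$(1-\eta)a\leq(1+\eta)b$, that is, $a-b\leq\eta(a+b)$. Hence
\[
  \frac{4ab}{(a+b)^2}=1-\Big(\frac{a-b}{a+b}\Big)^2
  \geq1-\eta^2,
\]
and the left half of~\eqref{eq:mean} gives
$V\geq(1-\eta^2)\chi^2$.
\end{proof}

By~\eqref{eq:cpm}, $c_-(\eta)\leq1-\eta^2$ and
$c_+(\eta)\geq1$. This completes the proof of~\eqref{eq:tnb}.

\section{Optimal Constants and the Binary Symmetric Channel}
\label{sec:sharp}

The constant $1-\eta^2$ can be computed without logarithms.
Keeping the exact ratio of the two integrands gives the best
possible constant.

\begin{corollary}[The BSC is extremal]
\label{cor:sharp}
For $0<\eta<1$, put
\[
  \kappa(\eta)\triangleq
  (1-\eta^2)\Big(\frac{\artanh\eta}{\eta}\Big)^2.
\]
Over all pairs $(T,\bpi)$ with $T\in\mathcal T(\eta)$ and
$\chi^2>0$, the ratio $V/\chi^2$ has minimum $\kappa(\eta)$ and
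supremum $1$. The BSC with crossover probability $(1-\eta)/2$
and uniform input attains the minimum.
\end{corollary}

\begin{proof}
The integrands of~\eqref{eq:pairV} and~\eqref{eq:pairchi} both
vanish when $L=L'$. Otherwise, by~\eqref{eq:hyp}, their ratio is
$(u/\sinh u)^2$, where $u=\frac12\ln(L/L')$ satisfies
$|u|\leq\artanh\eta$. The power series of $(\sinh u)/u$ shows
that this ratio decreases in $|u|$. At $|u|=\artanh\eta$ we have
$\sinh^2u=\eta^2/(1-\eta^2)$, so the ratio equals
$\kappa(\eta)$. Thus $V\geq\kappa(\eta)\chi^2$.

For the stated BSC, $L$ takes only the values $1\pm\eta$, so
equality holds. Finally, the BSC with parameter
$\eta'\in(0,\eta)$ also belongs to $\mathcal T(\eta)$, and
$\kappa(\eta')\to1$ as $\eta'\to0$. Together with
$V\leq\chi^2$, this gives the supremum.
\end{proof}

Table~\ref{tab:bounds} compares~\eqref{eq:main}
with~\eqref{eq:tnb} on three of the examples
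in~\cite{TNB2026}.

\begin{table}[t]
\centering
\caption{Intervals for the dispersion of BSC$(p)$ with uniform
input. The exact values and earlier intervals are
from~\cite{TNB2026}.}
\label{tab:bounds}
\setlength{\tabcolsep}{4pt}
\begin{tabular}{ccccc}
\toprule
$p$ & $\eta$ & $V$ & Interval~\eqref{eq:tnb}
    & Interval~\eqref{eq:main}\\
\midrule
0.30 & 0.4 & 0.15076 & [0.03592, 0.62862] & [0.13440, 0.16000]\\
0.40 & 0.2 & 0.03946 & [0.02111, 0.07540] & [0.03840, 0.04000]\\
0.45 & 0.1 & 0.00997 & [0.00736, 0.01361] & [0.00990, 0.01000]\\
\bottomrule
\end{tabular}
\end{table}

\section{The Certified Design Rate}
\label{sec:coding}

We now derive the coding statements of~\cite[Sec.~V]{TNB2026}
with their original constants. Throughout this section,
$T\in\mathcal T(\eta)$ and $\eta,\varepsilon\in(0,1/2)$.

\subsection{Certified Intervals}

Following~\cite{TNB2026}, set
\begin{gather*}
  \beta\triangleq\frac\eta6+\frac{\eta^2}{12(1-\eta)^3},\\
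  I_L\triangleq\big(\tfrac12-\beta\big)\chi^2,\qquad
  V_U\triangleq c_+(\eta)\chi^2+\frac{\eta^4}{4}.
\end{gather*}

\begin{proposition}[Intervals and penalties]
\label{prop:intervals}
We have $0\leq I_L\leq I\leq\chi^2$, with $I_L<I$ if
$\chi^2>0$, and $c_-(\eta)\chi^2\leq V\leq V_U$. Moreover,
\begin{align}
  I-I_L&\leq2\beta\chi^2,
  \label{eq:penI}\\
  \sqrt{V_U}-\sqrt V
  &\leq\Big(\sqrt{c_+(\eta)}-\sqrt{c_-(\eta)}\Big)\sqrt{\chi^2}
   +\frac{\eta^2}{2}.
  \label{eq:penV}
\end{align}
The right sides are $O(\eta)\chi^2$ and
$O(\eta)\sqrt{\chi^2}+O(\eta^2)$, respectively.
\end{proposition}

\begin{proof}
Theorem~\ref{thm:ratio} gives $|I-\chi^2/2|<\beta\chi^2$ when
$\chi^2>0$, and $I=I_L=0$ otherwise. This proves the comparison
of $I_L$ with $I$ and~\eqref{eq:penI}. Since $\beta\leq1/4$, we
have $I_L\geq0$. Since $\ln x\leq x-1$, we have
$I\leq\EX[L(L-1)]=\chi^2$. The interval for $V$
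is~\eqref{eq:tnb}, proved above, and it yields~\eqref{eq:penV}
because $\sqrt{x+y}\leq\sqrt x+\sqrt y$. The orders follow from
$\beta=O(\eta)$ and $c_\pm(\eta)=1+O(\eta)$.
\end{proof}

\subsection{Achievability and Certification Gap}

\begin{definition}[Design rate~\cite{TNB2026}]
For a constant $c>0$, let
\[
  \Rc(n,\varepsilon)\triangleq
  I_L-\sqrt{V_U/n}\;Q^{-1}(\varepsilon)-\frac{c\ln n}{n}.
\]
\end{definition}

In~\cite{TNB2026}, $c$ comes from the remainder of the normal
approximation; here any $c>0$ is allowed. Let
$R^*(n,\varepsilon)$ be the largest rate of a length-$n$ code
with maximal error probability at most $\varepsilon$. We use the
direct part of Shannon's coding
theorem~\cite[Ch.~6]{CsiszarKorner2011}: for a fixed DMC, input
distribution, and $\varepsilon$, every $R<I$ satisfies
$R^*(n,\varepsilon)\geq R$ for all large $n$.

\begin{corollary}[Achievability and gap]
\label{cor:rate}
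For fixed $T$, $\bpi$, $\eta$, and $\varepsilon$ as above,
$R^*\geq\Rc$ for all large $n$. For every $n\geq1$, we have
$\Rc\leq\Rn$, and both $\Rn-\Rc$ and $|R^*-\Rc|$ are at most
\begin{equation}
  \eta+\frac{3\eta\,Q^{-1}(\varepsilon)}{\sqrt n}
  +\frac{c\ln n+\ln2}{n}.
  \label{eq:gap}
\end{equation}
\end{corollary}

\begin{proof}
Note that $Q^{-1}(\varepsilon)>0$. If $\chi^2>0$, then
$\Rc\leq I_L<I$, and the coding theorem applies with $R=I_L$.
If $\chi^2=0$, then $\Rc\leq0$ and one codeword suffices.

Since $\chi^2\leq\eta^2$ and $c_+(\eta)\leq6$, we have
$V_U\leq9\eta^2$. Proposition~\ref{prop:intervals} then gives
\begin{equation}
  -\frac{3\eta\,Q^{-1}(\varepsilon)}{\sqrt n}-\frac{c\ln n}{n}
  \leq\Rc\leq\Rn\leq\eta.
  \label{eq:chain}
\end{equation}
Next, take a code with maximal error at most $\varepsilon$,
codewords $w_1,\dots,w_K$, and disjoint decoding sets
$D_1,\dots,D_K$. Write $T^n$ for the product channel and $s^n$
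for the product of the output laws. From
$t_{ij}\leq(1+\eta)s_j$,
\begin{align*}
  \frac K2&\leq\sum_mT^n(D_m\mid w_m)\\
  &\leq(1+\eta)^n\sum_ms^n(D_m)\leq(1+\eta)^n.
\end{align*}
Hence $0\leq R^*\leq\eta+(\ln2)/n$. Together
with~\eqref{eq:chain}, this proves both gap bounds.
\end{proof}

\begin{remark}[A smaller dispersion penalty]
By Theorem~\ref{thm:main}, Corollary~\ref{cor:rate} and its
proof remain valid with $\chi^2$ in place of $V_U$. The
penalty~\eqref{eq:penV} then becomes
$\sqrt{\chi^2}-\sqrt V\leq\eta^2\sqrt{\chi^2}$, because
$\sqrt{1-\eta^2}\geq1-\eta^2$. As in~\cite{TNB2026}, the
blocklength from which achievability holds may depend on the
channel.
\end{remark}

\section{Conclusion}
\label{sec:conclusion}

Dispersion and chi-squared information are averages over the
same pair of independent likelihood ratios $L,L'$. The quotient
of their integrands is the squared ratio of the geometric mean
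of $L,L'$ to their logarithmic mean. The classical inequality
between means therefore gives
$(1-\eta^2)\chi^2\leq V\leq\chi^2$ on $\mathcal T(\eta)$ for
every $\eta<1$. The quotient is smallest when $L$ and $L'$ lie
at opposite ends of $[1-\eta,1+\eta]$, which explains why the
BSC is extremal.

\end{document}
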